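# When Is the Π-Criterion Exact? Periodic Control with State and Control Dependent Delays

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study periodic operation of systems

$$\dot x(t)=f(z(t)),\qquad z(t):=\bigl(x_t,\ x(t-r_1(x_t,u(t))),\dots,x(t-r_p(x_t,u(t))),\ u(t)\bigr),\tag{1.1}$$

where a pair $(x,u)$ of period $\tau$ has the average cost

$$\frac1\tau\int_0^\tau g(z(t))\,dt.\tag{1.2}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, the segment $x_t$ is the history of $x$ on $[t-r,t]$, and the data are of class $C^2$. For $p=0$, (1.1) is a retarded functional differential system. The additional arguments describe delays which move with the state and the control. We ask whether a given steady state can be improved by periodic pairs that stay uniformly close to it. No pointwise constraints are imposed.

For ordinary differential equations the standard test is the Π-Criterion of Bittanti, Fronza, and Guardabassi [6], which checks the sign of the second variation one frequency at a time. Bernstein and Gilbert [5] proved it under a normality condition. Converse statements also go back to [5, 6], and [4] deals with control constraints and abnormality.

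Colonius [8, Theorem 6.1] proved the criterion for retarded systems ($p=0$), provided that no number $2\pi ik/\tau$, $k\in\mathbb Z$, is a characteristic root. His theorem is the starting point of this paper. It is a necessary optimality condition, and it is developed further in [9, 10]. A test for delays depending on state and control had been proposed by Sincic and Bailey [18], but its derivation is heuristic, as noted in [8]. More recent work treats the nondifferentiability caused by input dependent transport delays [7], second order conditions for the choice of constant delays [13], and a minimum principle for state dependent delays [12]. We know of no proof of the criterion for (1.1), and of no result on its converse for such systems.

Our aim is to prove the criterion for (1.1) and to determine when it is exact. Suppose that only the first $q$ delays depend on the control, and let $h_1,\dots,h_q>0$ be their values at the steady state. Consider the condition

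$$h_1,\dots,h_q\ \text{are linearly independent over }\mathbb Q,\quad\text{and}\quad(m\le2\ \text{ or }\ q\le4).\tag{1.3}$$

It always holds for $q\le1$, and in particular for the systems of [8]. Our main result, Theorem 6.1, concerns systems whose linearization has no uncontrollable imaginary root.

- If (1.3) holds, uniform positivity of Π is *necessary and sufficient* for local optimality with quadratic growth, uniformly over all periods.
- For *every* choice of $m,h_1,\dots,h_q$ violating (1.3), there is a problem in which Π is uniformly positive, although arbitrarily small periodic controls improve the steady state.

Two difficulties have to be overcome.

(a) The right-hand side of (1.1) is in general not twice Fréchet differentiable as a function of $(x,u)$. The second order multiplier rule used in [8] is therefore not available.

(b) An oscillation of the control with amplitude $\varepsilon$ and frequency $1/\varepsilon$ moves the delayed argument by a fixed fraction of a wavelength. On such oscillations the second variation does not approximate the cost.

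Section 2 introduces the form Π. Section 3 proves necessary conditions without a normality assumption. In particular, local optimality for all periods gives one nontrivial multiplier for which Π is nonnegative at all but finitely many frequencies, with no controllability or spectral hypothesis. Section 4 overcomes (b) and proves sufficiency under an additional condition of Legendre type. Section 5 shows that this condition is automatic under (1.3) and constructs the counterexamples. Section 6 combines these results.

### Notation

We write $C:=C(-r,0;\mathbb R^n)$, where $r>0$, and $x_t(s):=x(t+s)$. The space $Z:=C\times(\mathbb R^n)^p\times\mathbb R^m$ has elements $(\phi,y_1,\dots,y_p,u)$. Euclidean norms and the norms of $C$ and $Z$ are denoted by $|\cdot|$. For a periodic function $w$, $\langle w\rangle$ is its mean value and $\|w\|:=\langle|w|^2\rangle^{1/2}$. For period $\tau$ we put $\omega_k:=2\pi k/\tau$ and $\hat w_k:=\langle e^{-i\omega_kt}w\rangle$.

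Fréchet derivatives are denoted by $\mathscr D$ and are extended complex (bi)linearly. The index, $\operatorname{ind}$, of a quadratic or Hermitian form is the largest dimension of a subspace on which it is negative definite. The letter $K$ stands for constants which may change from line to line.

## 2. Preliminaries

We translate the steady state to the origin and assume throughout:

(A1) The maps $f\colon Z\to\mathbb R^n$, $g\colon Z\to\mathbb R$, and $r_j\colon C\times\mathbb R^m\to[0,r]$ are defined and twice continuously Fréchet differentiable near $0$, with $f(0)=0$ and $g(0)=0$.

Put $h_j:=r_j(0)$ and $a_j:=\mathscr D_ur_j(0)^{\mathrm T}\in\mathbb R^m$. All that we require of the number $q\le p$ is that $a_j=0$ for $j>q$.

A *$\tau$-periodic pair* $v=(x,u)$ consists of a Lipschitz function $x$ and a bounded measurable function $u$, both of period $\tau>0$. We write $z[v]$ for the function $z$ in (1.1) and put $J(v):=\langle g(z[v])\rangle$. The pair is *admissible* if (1.1) holds almost everywhere.

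**DEFINITION 2.1.** The steady state is *locally $\tau$-optimal* if there is $\varepsilon>0$ such that $J(v)\ge0$ for all admissible $\tau$-periodic $v$ with $\|v\|_\infty\le\varepsilon$.

Define

$$z^0[v](t):=(x_t,x(t-h_1),\dots,x(t-h_p),u(t)),$$

$$\rho_j(t):=r_j(x_t,u(t))-h_j,\qquad\rho_j^0(t):=\mathscr Dr_j(0)(x_t,u(t)).$$

The linearized system is

$$\dot x(t)=\mathscr Df(0)z^0[v](t)=:Lx_t+Bu(t).\tag{2.1}$$

Its characteristic matrix is $\Delta(s):=sI-L(e^{s\cdot}I)$. The amplitudes of its harmonic solutions form the spaces

$$\mathscr K(\omega):=\{(\xi,\eta)\in\mathbb C^n\times\mathbb C^m:\ \Delta(i\omega)\xi=B\eta\},\qquad\omega\in\mathbb R.$$

**DEFINITION 2.2.** A frequency $\omega$ is *regular* if $\operatorname{rank}[\Delta(i\omega),B]=n$. A period $\tau$ is *nonresonant* if $\omega_k$ is regular for every $k\ne0$.

The analytic function $\det\Delta(i\omega)$ has no large real zeros. Hence only finitely many frequencies fail to be regular, and the resonant periods form a discrete set. In Theorem 6.1 we shall assume:

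(A2) Every $\omega\in\mathbb R$ is regular.

For $\mu=(\lambda_0,\lambda)\in\mathbb R\times\mathbb R^n$ let $H:=\lambda_0g+\lambda^{\mathrm T}f$. We call $\mu$ a *multiplier* if $\mathscr DH(0)z^0[v]=0$ for all constant pairs $v$. This is the Lagrange rule of the finite dimensional steady state problem. The multipliers form a vector space $\Lambda$, whose dimension we denote by $l$. If $0$ is regular, every nonzero multiplier has $\lambda_0\ne0$, so that $l\le1$. Since $\langle z^0[v]\rangle=z^0[\langle v\rangle]$, each multiplier satisfies

$$\langle\mathscr DH(0)z^0[v]\rangle=0\qquad\text{for all periodic }v.\tag{2.2}$$

For $\mu\in\Lambda$ put

$$c_j:=\mathscr D_{y_j}H(0)^{\mathrm T},\qquad b_j:=B^{\mathrm T}c_j,\qquad R:=\mathscr D_u^2H(0).$$

For $(\xi,\eta)\in\mathbb C^n\times\mathbb C^m$ and $\omega\in\mathbb R$ let

$$\zeta:=(e^{i\omega\cdot}\xi,e^{-i\omega h_1}\xi,\dots,e^{-i\omega h_p}\xi,\eta),\qquad\varrho_j:=\mathscr Dr_j(0)(e^{i\omega\cdot}\xi,\eta),$$

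and define

$$\Pi_\mu(\omega;\xi,\eta):=\mathscr D^2H(0)(\bar\zeta,\zeta)-2\operatorname{Re}\sum_{j=1}^p\bar\varrho_j\,i\omega e^{-i\omega h_j}c_j^{\mathrm T}\xi.\tag{2.3}$$

By $\Pi_\mu(\omega)$ we mean the restriction of this Hermitian form to $\mathscr K(\omega)$. Complex conjugation shows that $\Pi_\mu(\omega)$ and $\Pi_\mu(-\omega)$ have the same index. If $p=0$ and $\Delta(i\omega)$ is invertible, substituting $\xi=\Delta(i\omega)^{-1}B\eta$ gives the Π-matrix of [8], up to the normalization of $H$.

The $k$th Fourier coefficient of $z^0[v]$ is the vector $\zeta$ belonging to $(\omega_k,\hat x_k,\hat u_k)$. Thus, for real trigonometric polynomials $v$,

$$Q_\mu(v):=\Bigl\langle\mathscr D^2H(0)(z^0[v],z^0[v])-2\sum_j\rho_j^0(t)\,c_j^{\mathrm T}\dot x(t-h_j)\Bigr\rangle=\sum_{k\in\mathbb Z}\Pi_\mu(\omega_k;\hat x_k,\hat u_k).\tag{2.4}$$

We quote one algebraic result, from [1, Sect. 20.2]. A zero of a map is called *regular* if the derivative there is surjective.

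**LEMMA 2.1.** *Let $\Psi$ be a homogeneous quadratic map from a finite dimensional real space to $\mathbb R^l$. If $\operatorname{ind}(\mu\circ\Psi)\ge l$ for every nonzero linear functional $\mu$ on $\mathbb R^l$, then $\Psi$ has a regular zero.*

## 3. Necessary Optimality Conditions for Steady States

Index bounds as a substitute for normality are due to Agrachev and to Arutyunov; see [1, 2]. We first put the underlying solvability argument in a form which needs a second order expansion only on a finite dimensional subspace.

**LEMMA 3.1.** *Let $X,Y$ be Banach spaces, and let $\Phi=A+\mathscr N$ map a neighborhood of $0\in X$ into $Y$. Assume that $A$ is bounded and linear, $\mathscr N(0)=0$, and*

$$|\mathscr N(v)-\mathscr N(\tilde v)|_Y\le K(|v|_X+|\tilde v|_X)|v-\tilde v|_X.\tag{3.1}$$

*Let $\pi$ be a bounded projection of $Y$ along $\operatorname{Im}A$ onto a finite dimensional space $Y_0$, and let $S\colon Y\to X$ be bounded and linear with $AS=I-\pi$. Suppose that $\mathscr N(v)=\Psi(v)+o(|v|_X^2)$ on a finite dimensional subspace $V\subset\ker A$, where $\Psi$ is homogeneous quadratic.*

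*If $\pi\Psi\colon V\to Y_0$ has a regular zero, then for each $y\in Y$ and all small $t>0$ the equation $\Phi(v)=t^3y$ has a solution $v=O(t)$.*

*Proof.* There are a closed ball $\mathscr B$ about $0$ in $Y_0$ and a continuous map $b\mapsto v(b)\in V$ on $\mathscr B$ with $\pi\Psi(v(b))=b$. By (3.1), for small $t$ the map

$$w\mapsto S\bigl(t^3y-\mathscr N(tv(b)+w)\bigr)$$

is a contraction of the ball $|w|_X\le t$, uniformly in $b$. Its fixed point $w(t,b)$ is continuous in $b$ and uniformly $O(t^2)$. For $v=tv(b)+w(t,b)$ we obtain

$$\Phi(v)-t^3y=\pi(\mathscr N(v)-t^3y)=t^2(b+\varepsilon_t(b)),$$

where $\varepsilon_t\colon\mathscr B\to Y_0$ is continuous and tends uniformly to $0$. For small $t$, Brouwer's theorem gives a fixed point of $-\varepsilon_t$. ∎

Fix $\tau$. As is usual for state dependent delays [19], we work with continuously differentiable trajectories. Using the subscript $\tau$ for periodic functions, let

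$$X:=C^1_\tau(\mathbb R^n)\times C_\tau(\mathbb R^m),\qquad Y:=C_\tau(\mathbb R^n)\times\mathbb R,$$

$$\Phi(v):=(f(z[v])-\dot x,\ J(v)),\qquad Av:=(Lx_t+Bu-\dot x,\ \langle\mathscr Dg(0)z^0[v]\rangle).$$

A multiplier acts on $Y$ by $\mu(y,\alpha):=\lambda^{\mathrm T}\langle y\rangle+\lambda_0\alpha$.

**LEMMA 3.2.** (i) *The map $\mathscr N:=\Phi-A$ satisfies* (3.1). *On each finite dimensional space of trigonometric polynomials it has an expansion as in Lemma* 3.1, *with $\mu\circ\Psi=\frac12Q_\mu$ for $\mu\in\Lambda$.*

(ii) *Operators $\pi$ and $S$ as in Lemma* 3.1 *exist. If $\tau$ is nonresonant, the annihilator of $\operatorname{Im}A$ is $\Lambda$.*

*Proof.* (i) The only nonzero components of $z[v]-z^0[v]$ are

$$d_j(t):=x(t-h_j-\rho_j(t))-x(t-h_j).$$

For two pairs $v,\tilde v$ near $0$,

$$|d_j-\tilde d_j|\le\|\dot x-\dot{\tilde x}\|_\infty|\rho_j|+\|\dot{\tilde x}\|_\infty|\rho_j-\tilde\rho_j|\le K(|v|_X+|\tilde v|_X)|v-\tilde v|_X.$$

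In particular $v\mapsto z[v]$ is Lipschitz near $0$. With $F:=(f,g)$ we have

$$F(z)-\mathscr DF(0)z^0=[F(z)-\mathscr DF(0)z]+\mathscr DF(0)(z-z^0).$$

Since $\mathscr DF$ is Lipschitz near $0$, (3.1) follows. The bracket equals $\frac12\mathscr D^2F(0)(z^0,z^0)+o(|v|_X^2)$. On a finite dimensional space of trigonometric polynomials we also have $\|\ddot x\|_\infty\le K|v|_X$, and hence

$$d_j(t)=-\rho_j^0(t)\dot x(t-h_j)+O(|v|_X^3).$$

Comparison with (2.4) proves (i).

(ii) The operator $x\mapsto-\dot x-x$ is an isomorphism from $C^1_\tau$ to $C_\tau$, and the embedding of $C^1_\tau$ in $C_\tau$ is compact. Hence $x\mapsto A(x,0)$ is Fredholm. By adjoining a finite dimensional space of controls, we get a Fredholm restriction of $A$ with the same range as $A$. This yields $\pi$ and $S$.

By (2.2), $\Lambda$ annihilates $\operatorname{Im}A$. Conversely, let $(\ell,\lambda_0)\in Y^*$ annihilate $\operatorname{Im}A$. Testing with $e^{i\omega_kt}(\xi,\eta)$, $k\ne0$, gives

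$$\ell\bigl(e^{i\omega_k\cdot}(B\eta-\Delta(i\omega_k)\xi)\bigr)=0.$$

By nonresonance, $\ell$ vanishes on all nonconstant harmonics. Since trigonometric polynomials are dense, $\ell(y)=\lambda^{\mathrm T}\langle y\rangle$ for some $\lambda$. Testing with constants shows that $(\lambda_0,\lambda)\in\Lambda$. ∎

**THEOREM 3.1.** *Let $\tau$ be nonresonant, and let the steady state be locally $\tau$-optimal. Then there is a multiplier $\mu\ne0$ with $\lambda_0\ge0$ and*

$$2\sum_{k\ge1}\operatorname{ind}\Pi_\mu(\omega_k)\le l-1.\tag{3.2}$$

*If $0$ is also regular, one may take $\lambda_0=1$, and $\Pi_\mu(\omega_k)\ge0$ for all $k\in\mathbb Z$.*

*Proof.* Let $V_N$ consist of the trigonometric polynomials of degree at most $N$ in $\ker A$. Consider the map

$$(v,s)\mapsto\Phi(v)+(0,|s|^2)$$

on $X\times\mathbb R^l$, together with the subspace $V_N\times\mathbb R^l$. By optimality this map does not take the values $(0,-t^3)$, $t>0$, near the origin. So the projected quadratic map of Lemma 3.1 has no regular zero.

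Lemma 3.2 identifies $Y_0^*$ with $\Lambda$. Hence $l\ge1$, and Lemma 2.1 gives a unit vector $\mu\in\Lambda$ for which

$$\tfrac12Q_\mu(v)+\lambda_0|s|^2$$

has index at most $l-1$ on $V_N\times\mathbb R^l$. This forces $\lambda_0\ge0$. The sets

$$\{\mu\in\Lambda:\ |\mu|=1,\ \lambda_0\ge0,\ \operatorname{ind}Q_\mu|_{V_N}\le l-1\}$$

are therefore nonempty. They are compact and decrease with $N$. Take $\mu$ in their intersection.

For $k\ge1$ and $(\xi,\eta)\in\mathscr K(\omega_k)$, the pair $2\operatorname{Re}(e^{i\omega_kt}(\xi,\eta))$ lies in $\ker A$. By (2.4), different values of $k$ give $Q_\mu$-orthogonal subspaces, and the $k$th has real index $2\operatorname{ind}\Pi_\mu(\omega_k)$. This proves (3.2).

If $0$ is regular, then $l=1$ and $\lambda_0>0$. The multiplier rule then puts the constant solutions of (2.1) in $\ker A$, so the case $k=0$ follows as well. ∎

**THEOREM 3.2.** *Let the steady state be locally $\tau$-optimal for all $\tau$, or merely for an unbounded set of nonresonant $\tau$. Then there is a multiplier $\mu\ne0$ with $\lambda_0\ge0$ such that $\Pi_\mu(\omega)\ge0$ at every regular frequency $\omega$.*

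*Proof.* Choose such periods $\tau\to\infty$ so that the normalized multipliers $\mu_\tau$ of Theorem 3.1 converge to some $\mu$. Suppose that $\Pi_\mu(\omega)$ takes a negative value at a regular $\omega$.

The spaces $\mathscr K$ vary continuously near a regular frequency. Using also the symmetry in $\omega$, we find an open interval $I\subset(0,\infty)$ on which $\operatorname{ind}\Pi_{\mu_\tau}\ge1$ for all large $\tau$ in our sequence. The number of $k$ with $2\pi k/\tau\in I$ tends to infinity. This contradicts (3.2). ∎

*Remark* 3.1. The last assertion of Theorem 3.1 contains [8, Theorem 6.1]. It also allows variable delays, controllable imaginary roots, and complex test vectors. The passage to a single multiplier in Theorem 3.2 is related in spirit to the S-procedure for shift invariant quadratic forms [14].

*Remark* 3.2. Let $G$ be scalar and $C^2$, with $G(0)=0$. An isoperimetric constraint $\langle G(z)\rangle=0$ is expressed by adding the equation $\dot y=G(z)$. For $\langle G(z)\rangle\le0$ one adds $\dot y=G(z)+u_0^2$, with a new control $u_0$. The regularity of nonzero frequencies is unaffected. Both theorems thus apply to these problems without a constraint qualification.

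*Remark* 3.3. Nonresonance cannot be omitted from Theorem 3.1. Take $\tau=2\pi$, a complex state $w$, and

$$\dot x_1=-x_1+u,\quad\dot x_2=-x_2+x_1,\quad\dot w=2iw+u^2,\qquad g=(u-2x_1+2x_2)^2-u^2/100.$$

Here $\Lambda$ is spanned by $\mu=(1,0)$. The gain from $u$ to $u-2x_1+2x_2$ is $|1-\omega^2|/(1+\omega^2)$, so $\Pi_\mu(1)$ is negative.

Split an admissible control as $u'+u''$, where $u'$ is the part with frequencies $\pm1$. Periodicity of $w$ gives $\langle u^2e^{-2it}\rangle=0$. Hence $\frac12\|u'\|^2\le2\|u'\|\|u''\|+\|u''\|^2$, and so $\|u'\|\le5\|u''\|$. It follows that $J\ge(\frac9{25}-\frac{26}{100})\|u''\|^2\ge0$.

## 4. Sufficient Optimality Conditions for Steady States

For $N\ge1$ let $P$ be the orthogonal projection of $\tau$-periodic functions onto the frequencies $|\omega_k|\le N$, and let $P^\perp:=I-P$.

The next lemma replaces Taylor expansion of the delayed argument. Its inequality $\|\rho^*\|\le\|\rho\|$ is closely related to the identity between the Wasserstein and negative Sobolev distances to the uniform measure on a circle [11, Proposition 2]. We give a direct proof. The constant $1$ in this inequality is essential below.

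**LEMMA 4.1.** *For each bounded measurable $\tau$-periodic real function $\rho$ there is a bounded $\tau$-periodic function $\rho^*$ such that*

$$\Bigl\langle\int_{t-\rho(t)}^t\psi(s)\,ds\Bigr\rangle=\langle\psi\rho^*\rangle\tag{4.1}$$

*for all bounded measurable $\tau$-periodic $\psi$. Moreover $\|\rho^*\|\le\|\rho\|$, and*

$$\|P(\rho^*-\rho)\|\le2N\|\rho\|_\infty\|\rho\|,\qquad\|P^\perp\rho^*\|\le\|P^\perp\rho\|+2(N\|\rho\|_\infty)^{1/2}\|\rho\|.\tag{4.2}$$

*Proof.* Let $k(t,s)$ equal $1$ if $t-\rho(t)<s<t$, equal $-1$ if $t<s<t-\rho(t)$, and vanish otherwise. Put $\rho^*(s):=\int_{\mathbb R}k(t,s)\,dt$. The kernel is supported in a strip about the diagonal and is invariant under $(t,s)\mapsto(t+\tau,s+\tau)$. Fubini's theorem on the quotient of this strip gives (4.1).

A set of measure $\alpha$ lying on one side of $s$ has first moment at least $\alpha^2/2$ about $s$. Apply this to the two sets where $k(\cdot,s)=\pm1$, with measures $\alpha_\pm$. We get

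$$\rho^*(s)^2=(\alpha_+-\alpha_-)^2\le\alpha_+^2+\alpha_-^2\le2\int_{\mathbb R}|k(t,s)|\,|t-s|\,dt.$$

Since $2\int_{\mathbb R}|k(t,s)|\,|t-s|\,ds=\rho(t)^2$, averaging yields $\|\rho^*\|\le\|\rho\|$.

Let $\psi=P\psi$ and $d:=\|\rho\|_\infty$. By (4.1),

$$|\langle\psi(\rho^*-\rho)\rangle|=\Bigl|\Bigl\langle\int_{t-\rho(t)}^t(\psi(s)-\psi(t))\,ds\Bigr\rangle\Bigr|\le\Bigl\langle|\rho(t)|\int_{-d}^d|\dot\psi(t+\theta)|\,d\theta\Bigr\rangle\le2dN\|\rho\|\|\psi\|.$$

This is the first inequality in (4.2). The second follows from

$$\|P^\perp\rho^*\|^2\le\|P^\perp\rho\|^2+\|P\rho\|^2-\|P\rho^*\|^2\le\|P^\perp\rho\|^2+4dN\|\rho\|^2.\qquad∎$$

We shall use the frequency condition

$$\Pi_\mu(\omega;\xi,\eta)\ge\sigma(|\xi|^2+|\eta|^2)\qquad\text{for all }(\xi,\eta)\in\mathscr K(\omega),\tag{4.3}$$

and the following condition of Legendre type:

(L) For every nonzero real positive semidefinite $m\times m$ matrix $T$,

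$$\mathscr L(T):=\operatorname{tr}(RT)-2\sum_{j=1}^q(a_j^{\mathrm T}Ta_j)^{1/2}(b_j^{\mathrm T}Tb_j)^{1/2}>0.$$

**THEOREM 4.1.** *Let $\mu=(1,\lambda)$ be a multiplier satisfying* (L). *Suppose that* (4.3) *holds, with one $\sigma>0$, for all $\omega$ in a closed set $\Sigma\subset\mathbb R$. Then there are $\varepsilon,\delta>0$ such that*

$$J(v)\ge\delta\|v\|^2\tag{4.4}$$

*for every period $\tau$ with $(2\pi/\tau)\mathbb Z\subset\Sigma$ and every admissible $\tau$-periodic $v$ with $\|v\|_\infty\le\varepsilon$.*

*Proof.* Let $v$ be such a pair, put $E:=\|v\|$, and assume $N\varepsilon\le1$. The constants $K$ below are independent of $\tau$, $v$, $N$, and small $\varepsilon$. The constants $K_N$ may depend on $N$.

*Step* 1: *A priori estimates.* Every Lipschitz function satisfies

$$|x_t|^2\le\frac1r\int_{t-r}^t|x|^2\,ds+2\int_{t-r}^t|x||\dot x|\,ds.$$

Hence, for any period,

$$\langle|x_t|^2\rangle\le\|x\|^2+2r\|x\|\|\dot x\|.\tag{4.5}$$

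Put $\chi(t):=|x_t|+|u(t)|$ and $w:=\dot x-Lx_t-Bu$. By (A1), $|\dot x|+|\rho_j|\le K\chi\le K\varepsilon$. Consequently

$$|z-z^0|+|\rho_j-\rho_j^0|+|w|\le K\varepsilon\chi.$$

By (4.5), $\|\chi\|^2\le K(E^2+E\|\chi\|)$. Thus

$$\|\chi\|+\|\dot x\|+\|\rho_j\|\le KE,\qquad\|\rho_j-\rho_j^0\|+\|w\|\le K\varepsilon E.\tag{4.6}$$

*Step* 2: *Expansion of the cost.* Since $\langle f(z)\rangle=\langle\dot x\rangle=0$, we have $J(v)=\langle H(z)\rangle$. With $\psi_j(t):=c_j^{\mathrm T}\dot x(t-h_j)$,

$$\mathscr DH(0)(z-z^0)(t)=-\sum_j\int_{t-\rho_j(t)}^t\psi_j(s)\,ds.$$

Taylor's formula for $H$, together with (2.2) and (4.1), gives

$$2J(v)=\langle\mathscr D^2H(0)(z^0,z^0)\rangle-2\sum_j\langle\psi_j\rho_j^*\rangle+o(1)E^2.$$

Here $o(1)\to0$ as $\varepsilon\to0$, uniformly in $\tau$ and $v$.

Write $v'=Pv$ and $v''=(x'',u'')=P^\perp v$. The function $z^0[v']$ is a trigonometric polynomial, and the Fourier coefficients of $z^0[v'']$ vanish at all frequencies $|\omega_k|\le N$. The mixed terms therefore have mean zero, and

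$$2J(v)=I'+I''+o(1)E^2,$$

where

$$I':=\langle\mathscr D^2H(0)(z^0[v'],z^0[v'])\rangle-2\sum_j\langle P\psi_j\cdot P\rho_j^*\rangle$$

and $I''$ is the same expression with $v''$ and $P^\perp$.

*Step* 3: *Low frequencies.* By (4.2) and (4.6), $\|P\rho_j^*-P\rho_j^0\|\le KN\varepsilon E$. Hence $I'\ge Q_\mu(v')-KN\varepsilon E^2$.

For $\omega\in\Sigma\cap[-N,N]$ and all $(\xi,\eta)$ we have

$$\Pi_\mu(\omega;\xi,\eta)\ge\tfrac\sigma2(|\xi|^2+|\eta|^2)-K_N|\Delta(i\omega)\xi-B\eta|^2.$$

Indeed, the frequencies and unit vectors for which $\Pi_\mu\le\sigma/2$ form a compact set, and by (4.3) the vector $\Delta(i\omega)\xi-B\eta$ does not vanish on it.

Now $\Delta(i\omega_k)\hat x_k-B\hat u_k=\hat w_k$. So (2.4) and (4.6) give

$$I'\ge\tfrac\sigma2\|v'\|^2-(KN\varepsilon+K_N\varepsilon^2)E^2.\tag{4.7}$$

*Step* 4: *High frequencies.* We have $\|x''\|\le\|\dot x\|/N\le KE/N$. By (4.5), $\langle|x''_t|^2\rangle\le KE^2/N$. Put $\theta:=N^{-1/2}+(N\varepsilon)^{1/2}$. Then

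$$\langle\mathscr D^2H(0)(z^0[v''],z^0[v''])\rangle\ge\langle u''^{\mathrm T}Ru''\rangle-K\theta E^2.$$

From $\dot x''=Lx''_t+Bu''+P^\perp w$ we obtain

$$\|P^\perp\psi_j\|\le\|b_j^{\mathrm T}u''\|+K\theta E.$$

From $P^\perp\rho_j^0=\mathscr Dr_j(0)(x''_t,u'')$, (4.2), and (4.6) we obtain

$$\|P^\perp\rho_j^*\|\le\|a_j^{\mathrm T}u''\|+K\theta E.$$

By compactness and homogeneity, (L) gives $\sigma'>0$ with $\mathscr L(T)\ge\sigma'\operatorname{tr}T$ for all positive semidefinite $T$. Taking $T=\langle u''u''^{\mathrm T}\rangle$ and using the Cauchy–Schwarz inequality, we find

$$I''\ge\mathscr L(T)-K\theta E^2\ge\sigma'\|u''\|^2-K\theta E^2.\tag{4.8}$$

Finally, $\|v'\|^2+\|u''\|^2=E^2-\|x''\|^2\ge(1-KN^{-2})E^2$. Add (4.7) and (4.8), choose $N$ large, and then choose $\varepsilon$ small. This proves (4.4). ∎

## 5. The Legendre Condition

We now decide when (L) can be dropped from Theorem 4.1. The second half of the following proof is the rank reduction argument of Barvinok [3] and Pataki [16].

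**PROPOSITION 5.1.** *If* (1.3) *holds and* (4.3) *holds on $\mathbb R$ with one $\sigma>0$, then* (L) *holds. For $q=0$ it suffices to have* (4.3) *on an unbounded set.*

*Proof.* For large $|\omega|$ the matrix $\Delta(i\omega)$ is invertible, and on $\mathscr K(\omega)$ we have $|\xi|+|i\omega\xi-B\eta|\le K|\eta|/|\omega|$. Hence

$$\Pi_\mu(\omega;\xi,\eta)=\eta^*R\eta-2\operatorname{Re}\sum_{j=1}^qe^{-i\omega h_j}\,\overline{a_j^{\mathrm T}\eta}\;b_j^{\mathrm T}\eta+O(|\eta|^2/|\omega|).$$

For $q=0$ this shows that $R$ is positive definite, which is (L). For $q\ge1$, Kronecker's theorem shows that $(e^{-i\omega h_j})_{j\le q}$ accumulates at every point of the torus as $\omega\to\infty$. Therefore

$$\eta^*R\eta-2\sum_{j=1}^q|a_j^{\mathrm T}\eta|\,|b_j^{\mathrm T}\eta|\ge\sigma|\eta|^2,\qquad\eta\in\mathbb C^m.$$

The left side is $\mathscr L(\operatorname{Re}\eta\eta^*)$. Every real positive semidefinite matrix of rank at most two has the form $\operatorname{Re}\eta\eta^*$. So $\mathscr L(T)>0$ when $T$ has rank one or two, which settles the case $m\le2$.

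Let $q\le4$, and suppose that $T\ne0$ violates (L) and has minimal rank. That rank is at least three. The symmetric matrices $W$ with $\operatorname{Im}W\subset\operatorname{Im}T$ thus form a space of dimension at least six. It contains some $W\ne0$ satisfying the $q+1\le5$ equations

$$\operatorname{tr}W=0,\qquad(b_j^{\mathrm T}Tb_j)(a_j^{\mathrm T}Wa_j)=(a_j^{\mathrm T}Ta_j)(b_j^{\mathrm T}Wb_j),\quad j\le q.$$

The matrices $T+sW$ are positive semidefinite for $s$ in a compact interval with $0$ in its interior. At both endpoints they are nonzero and have smaller rank than $T$.

The function $\mathscr L(T+sW)$ is affine on this interval. Indeed, if $Ta_j=0$ or $Tb_j=0$, its $j$th product vanishes identically. Otherwise the two expressions under the square roots keep a fixed ratio. Hence $\mathscr L\le0$ at one endpoint, contrary to minimality. ∎

When (1.3) fails, a slow modulation of the delays can produce phase relations which no single frequency produces. There is an analogy in robust control, in the gap between the structured singular value and its scaled upper bound [15] and in the effect of slowly varying perturbations [17].

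**LEMMA 5.1.** *Let $m\ge1$ and $h_1,\dots,h_q>0$ violate* (1.3). *Then there are an integer $m_0\le m$, vectors $a_j,b_j\in\mathbb R^{m_0}$, numbers $\sigma,\nu>0$ and $\alpha_j\in\mathbb C$, and a smooth $2\pi/\nu$-periodic function $U\colon\mathbb R\to\mathbb R^{m_0}$ such that*

$$\sum_{j=1}^q|a_j^{\mathrm T}\eta-e^{-i\omega h_j}b_j^{\mathrm T}\eta|^2\ge3\sigma|\eta|^2\qquad(\omega\in\mathbb R,\ \eta\in\mathbb C^{m_0})\tag{5.1}$$

*and, with $\varphi_j(t):=\operatorname{Re}(\alpha_je^{i\nu t})$,*

$$\sum_{j=1}^q\bigl\langle|a_j^{\mathrm T}U(t)-e^{-i\varphi_j(t)}b_j^{\mathrm T}U(t-h_j)|^2\bigr\rangle<\sigma\|U\|^2.\tag{5.2}$$

*Proof.* Let $\chi\not\equiv0$ be a smooth real $2\pi$-periodic function supported within a small distance $d$ of $2\pi\mathbb Z$. In each of two cases we give data satisfying (5.1), angles $\theta_j$, and a nonzero profile $\Xi$ such that

$$\sum_j\bigl|a_j^{\mathrm T}\Xi(s)-e^{-i\operatorname{Re}(\alpha_je^{is})}b_j^{\mathrm T}\Xi(s-\theta_j)\bigr|^2\le Kd^2|\Xi(s)|^2.\tag{5.3}$$

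Only $\Xi$ will depend on $d$.

*Case* 1: *The $h_j$ are rationally dependent.* There is a relation $\sum k_jh_j=0$ with integers of greatest common divisor one. We may assume that $k_1$ is odd. Take $m_0=1$, $\Xi=\chi$, all $a_j=1$, all $\theta_j=0$, and

$$b_1=-1,\quad\alpha_1=\pi,\qquad b_j=1,\quad\alpha_j=0\quad(j\ge2).$$

The left side of (5.3) is $\chi(s)^2|1+e^{-i\pi\cos s}|^2$, so (5.3) holds. If (5.1) failed for every $\sigma>0$, then $e^{-i\omega h_j}\to b_j$ for all $j$ along some sequence of frequencies. But $\prod_j(e^{-i\omega h_j})^{k_j}=1$, whereas $\prod_jb_j^{k_j}=-1$.

*Case* 2: *The $h_j$ are rationally independent, $m\ge3$, and $q\ge5$.* Take $m_0=3$, with standard basis $\mathbf e_k$ indexed modulo $3$. Put $s_k:=2\pi k/3$ and

$$\Xi(s):=\sum_{k=1}^3\chi(s-s_k)\mathbf e_k.$$

For $j=1,2,3$ let

$$a_j=\mathbf e_j+\mathbf e_{j+1},\qquad b_j=\mathbf e_j-\mathbf e_{j+1},\qquad\theta_j=0,$$

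and determine $\alpha_j$ by $\operatorname{Re}(\alpha_je^{is_j})=0$ and $\operatorname{Re}(\alpha_je^{is_{j+1}})=\pi$. Further, let

$$(a_4,b_4)=(\mathbf e_2,\mathbf e_1),\quad(a_5,b_5)=(\mathbf e_3,\mathbf e_2),\quad\theta_4=\theta_5=2\pi/3,\quad\alpha_4=\alpha_5=0.$$

For $j>5$ set $a_j$, $b_j$, $\alpha_j$, and $\theta_j$ equal to zero.

The terms with $j\ge4$ in (5.3) vanish. For $j\le3$ the exponential is $1+O(d)$ on the support of $\Xi_j$ and $-1+O(d)$ on that of $\Xi_{j+1}$. This proves (5.3).

The left side of (5.1) is at least $\sum_j(|a_j^{\mathrm T}\eta|-|b_j^{\mathrm T}\eta|)^2$. If this sum vanishes, then $\eta_1,\eta_2,\eta_3$ are mutually orthogonal vectors of equal length in the real plane $\mathbb C$. Thus $\eta=0$, and compactness gives (5.1).

In both cases fix $d$ with $Kd^2<\sigma$. We can choose $\nu>0$ with all $\nu h_j$ arbitrarily close to $\theta_j$ modulo $2\pi$, by Dirichlet's theorem in Case 1 and by Kronecker's theorem in Case 2. For a sufficiently close choice, $U(t):=\Xi(\nu t)$ satisfies (5.2). ∎

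**PROPOSITION 5.2.** *Let $m\ge1$ and $h_1,\dots,h_q>0$ violate* (1.3). *Then there is a problem with these data, satisfying* (A1) *and* (A2), *with the following two properties.*

(i) *For a multiplier with $\lambda_0=1$,* (4.3) *holds on $\mathbb R$ with one positive constant.*

(ii) *For some $\tau$ the steady state is not locally $\tau$-optimal.*

*Proof.* Take the data of Lemma 5.1. We may assume $m=m_0$, since further controls can be added which enter only through their squares in $g$. Let $p=q$, $r>\max h_j$, and

$$R:=\sum_j(a_ja_j^{\mathrm T}+b_jb_j^{\mathrm T})-\sigma I.$$

With states $x\in\mathbb R^m$ and $w\in\mathbb C=\mathbb R^2$, consider

$$\dot x=-x+u,\qquad\dot w=(i\nu-\gamma)w+u_1,\qquad r_j=h_j+a_j^{\mathrm T}u(t)+\operatorname{Re}(\alpha_jw(t)),$$

$$g=\tfrac12u^{\mathrm T}Ru+\tfrac M2|x|^2+\tfrac\kappa2|w|^2+\sum_jb_j^{\mathrm T}[x(t-r_j)-x(t)].$$

The parameters $\kappa,M>0$ and $\gamma\in(0,1]$ are fixed below. The system is exponentially stable, so (A2) holds. The vector $\mu=(1,0)$ is a multiplier.

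*The frequency condition.* Write the state amplitude as $(\xi,\xi_w)\in\mathbb C^m\times\mathbb C^2$. On $\mathscr K(\omega)$ we have $\eta=(1+i\omega)\xi$ and

$$\Pi_\mu=M|\xi|^2+\kappa|\xi_w|^2+\Gamma,\qquad\Gamma:=\eta^*R\eta-2\operatorname{Re}\sum_j\bar\varrho_j\,i\omega e^{-i\omega h_j}b_j^{\mathrm T}\xi.$$

Here $|\varrho_j-a_j^{\mathrm T}\eta|\le|\alpha_j||\xi_w|$. For $|\omega|>\nu$ we also have $|\xi_w|\le|\eta|/(|\omega|-\nu)$.

By (5.1) there is $N$ such that $\Gamma\ge(2\sigma-K/|\omega|)|\eta|^2\ge\sigma|\eta|^2$ for $|\omega|\ge N$. For $|\omega|\le N$ we use $|\eta|\le(1+N)|\xi|$. Together these give

$$\Gamma\ge\sigma|\eta|^2-K_0|\xi|^2-K_0|\xi||\xi_w|\qquad(\omega\in\mathbb R),$$

with $K_0$ independent of $\kappa,M,\gamma$. Set

$$M:=1+K_0+K_0^2/(2\kappa).\tag{5.4}$$

Then $\Pi_\mu\ge\sigma|\eta|^2+|\xi|^2+\frac\kappa2|\xi_w|^2$. This proves (i) for every $\kappa$ and $\gamma$.

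*An improving pair.* Let $\tau:=2\pi/\nu$. By Dirichlet's theorem there are integers $k\to\infty$ with $k\nu h_j\to0$ modulo $2\pi$ for all $j$. Put $\varepsilon:=1/(k\nu)$. For $\beta\in(0,1]$ define

$$x(t):=\varepsilon^2\beta U(t)\sin(t/\varepsilon)+2\varepsilon\gamma\operatorname{Re}\Bigl(\frac{e^{i\nu t}}{1+i\nu}\Bigr)\mathbf e_1,\qquad u:=\dot x+x,$$

$$w(t):=\int_0^\infty e^{(i\nu-\gamma)s}u_1(t-s)\,ds.$$

This pair is admissible and $\tau$-periodic. We have

$$u/\varepsilon=\beta U(t)\cos(t/\varepsilon)+2\gamma\cos(\nu t)\mathbf e_1+O(\varepsilon).$$

Integration by parts shows that the first summand of $x$ contributes $O(\varepsilon^2/\gamma)$ to $w$. The second contributes $\varepsilon e^{i\nu t}+\varepsilon\gamma e^{-i\nu t}/(\gamma-2i\nu)$. Thus

$$w/\varepsilon=e^{i\nu t}+O(\gamma+\varepsilon/\gamma),$$

$$(r_j-h_j)/\varepsilon=\beta a_j^{\mathrm T}U(t)\cos(t/\varepsilon)+\varphi_j(t)+O(\gamma+\varepsilon/\gamma).$$

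For fixed $\gamma$, the pair therefore tends uniformly to $0$ as $\varepsilon\to0$.

Consider $\varepsilon^{-2}\langle b_j^{\mathrm T}[x(t-r_j)-x(t)]\rangle$. Inside the mean we may replace $x(t)$ by $x(t-h_j)$. As $\varepsilon\to0$, the second summand of $x$ then contributes $O(\gamma)$. For the first summand we average over the fast variable $s=t/\varepsilon$. Up to $O(\gamma)+o(1)$, it contributes

$$\beta\Bigl\langle b_j^{\mathrm T}U(t-h_j)\,\frac1{2\pi}\int_0^{2\pi}\sin\bigl(s-\varphi_j(t)-\beta a_j^{\mathrm T}U(t)\cos s\bigr)\,ds\Bigr\rangle.$$

The inner mean is $-\frac\beta2a_j^{\mathrm T}U(t)\cos\varphi_j(t)+O(\beta^2)$. Adding the remaining terms of $g$, we obtain

$$\limsup_{\varepsilon\to0}\varepsilon^{-2}J\le\tfrac14\beta^2D+K_1\beta^3+\tfrac\kappa2+K_2\gamma,\tag{5.5}$$

where

$$D:=\Bigl\langle U^{\mathrm T}RU-2\sum_j(a_j^{\mathrm T}U(t))(b_j^{\mathrm T}U(t-h_j))\cos\varphi_j(t)\Bigr\rangle.$$

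The constant $K_1$ depends only on the data of Lemma 5.1, and $K_2$ is independent of $\gamma$.

Expanding the squares shows that $D$ is the left side of (5.2) minus its right side. Hence $D<0$. Choose $\beta$ and then $\kappa$ so that the first three terms on the right of (5.5) have negative sum. Define $M$ by (5.4), and finally choose $\gamma$ so small that the whole right side is negative. This proves (ii). ∎

*Remark* 5.1. The delays in this example can be moved from the cost into the system. Add a state with $\dot y=-y+g$, and take $y(t)$ as the new running cost. With multiplier $1$ for the new equation, $H$ is unchanged. The new amplitude is bounded by $K|\xi|$ on $\mathscr K(\omega)$, and $\langle y\rangle=\langle g\rangle$ for periodic solutions. Properties (i) and (ii) persist.

## 6. The Π-Criterion

**THEOREM 6.1** (Π-Criterion and its converse). *Fix $m\ge1$, $q\ge0$, and $h_1,\dots,h_q>0$. For a problem with these data satisfying* (A1) *and* (A2), *with any $n$ and any $p\ge q$, consider the following statements.*

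(a) *There are $\varepsilon,\delta>0$ such that $J(v)\ge\delta\|v\|^2$ for all admissible pairs $v$, of any period, with $\|v\|_\infty\le\varepsilon$.*

(b) *The same holds with $\varepsilon$, but not $\delta$, allowed to depend on the period.*

(c) *There are a multiplier $\mu=(1,\lambda)$ and $\sigma>0$ such that*

$$\Pi_\mu(\omega;\xi,\eta)\ge\sigma(|\xi|^2+|\eta|^2)\qquad\text{whenever }\omega\in\mathbb R\text{ and }\Delta(i\omega)\xi=B\eta.$$

*Then* (a) *implies* (b), *and* (b) *implies* (c). *If* (1.3) *holds, the three statements are equivalent. If* (1.3) *fails, some problem with the given data satisfies* (A1), (A2), *and* (c), *although for some $\tau$ its steady state is not locally $\tau$-optimal.*

*Proof.* Clearly (a) implies (b). Under (b), the steady state is locally $\tau$-optimal for every $\tau$ when $g$ is replaced by

$$g-\delta(|\phi(0)|^2+|u|^2).\tag{6.1}$$

This replacement leaves $\Lambda$ unchanged and lowers (2.3) by $2\lambda_0\delta(|\xi|^2+|\eta|^2)$. Apply Theorem 3.2. By (A2) its conclusion holds at all frequencies, and we may take $\lambda_0=1$. This gives (c) with $\sigma=2\delta$.

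If (1.3) and (c) hold, Proposition 5.1 gives (L). Theorem 4.1 with $\Sigma=\mathbb R$ then gives (a). The last assertion is Proposition 5.2. ∎

For delays independent of the control there is also an exact test at a fixed period, which is the setting of [8].

**COROLLARY 6.1.** *Assume* (A1) *and $q=0$, and fix $\tau>0$ such that every $\omega_k$, $k\in\mathbb Z$, is regular. Then the following are equivalent.*

(i) *There are $\varepsilon,\delta>0$ such that $J(v)\ge\delta\|v\|^2$ for all admissible $\tau$-periodic $v$ with $\|v\|_\infty\le\varepsilon$.*

(ii) *There are a multiplier $\mu=(1,\lambda)$ and $\sigma>0$ such that* (4.3) *holds at every $\omega_k$.*

*Proof.* Theorem 3.1, applied to (6.1), shows that (i) implies (ii). The converse follows from Proposition 5.1 and Theorem 4.1 with $\Sigma=(2\pi/\tau)\mathbb Z$. ∎

*Remark* 6.1. The implication from (c) to (a) under (1.3) does not use (A2). When (1.3) fails, an individual problem can still be tested: (c) remains necessary for (a) under (A2), and (c) together with (L) is sufficient. We do not claim that (L) is necessary in that case.
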